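# Auxiliary Task Classes Make Optimal Critical Prices Arbitrary in Multiclass Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study admission control in the multiclass loss queue of Rigter et al. (2022). The optimal policy accepts a task when its price reaches a *critical price*, which depends on the combination of tasks in service. We show that this dependence can be arbitrary. Take $N\ge2$ servers, $K$ classes with generic service rates, and any positive function of the combinations of these classes that leave a server free. We construct an instance with three auxiliary classes in which this function is exactly the critical price of one auxiliary class at a given time. For any distinct service rates, one slower auxiliary class suffices to prescribe the value function on the same combinations, up to an affine term. The latter result persists under constant arrival rates, on combinations of bounded size, when $N$ is large. With two classes and time-varying arrivals, the optimal reward is also an arbitrary function of the number of servers on any finite range, up to an affine term. These results concern exact optimality and do not bound the loss of approximate policies.

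## Introduction

When a fixed team cannot process every incoming task, accepting one task may block a more valuable one later. Rigter et al. (2022) model this trade-off for fraud review. Their tasks have continuous prices, class-dependent service rates and time-varying arrival rates. They prove that the optimal policy is a threshold in the price, and they compute one threshold for every combination of tasks in service. As there are many combinations, they also merge those that appear to represent a similar workload.

It is natural to hope for a stronger structural theorem. With one class, the critical price increases with the number of busy servers. A similar property for several classes would allow the policy to be stored as a few switching curves. It might also identify combinations that can be merged without error.

We show that no such theorem holds in general. Once a few auxiliary classes are present, the optimal policy can depend on the other classes in any prescribed way. For example, there is a two-class instance with a time and a price at which, when only fast tasks are in service, a further fast task is accepted exactly when their number is prime.

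Our contributions are:

1. realising every positive function as a critical price, using three auxiliary classes and generic service rates;
2. realising every value function up to an affine term, using one auxiliary class and any distinct rates, with a version for constant arrival rates and many servers;
3. realising every dependence of the optimal reward on a finite range of server numbers, up to an affine term;
4. a lower bound on the number of wrong decisions made by any abstraction computed from the service rates alone.

In the first two results, the function is prescribed on combinations with a free server and no auxiliary task.

## Related Work

For a common service rate, monotone admission policies go back to Miller (1969) and Lippman (1975). Yoon and Lewis (2004) treat periodically varying parameters.

For two service rates, the value function is submodular, so each class is admitted up to a threshold on the number of tasks of the *other* class (Altman, Jiménez, and Koole 2001; Örmeci, Burnetas, and van der Wal 2001; Savin et al. 2005). Örmeci, Burnetas, and Emmons (2002) allow random rewards.

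The closest work is that of Örmeci, Burnetas, and van der Wal (2001), who obtain monotonicity of these thresholds only under restrictive conditions. Örmeci and van der Wal (2006) give an example with Markov-modulated arrivals in which both classes are rejected. Such examples refute one property at a time. We instead realise every pattern, and we know of no earlier result of this kind for loss queues.

Our question resembles that of Boldrin and Montrucchio (1986), who show that any smooth map is the optimal policy of some concave growth model. They can design the reward as a function of the state. Here the reward for a task does not depend on the state, and the dynamics are those of a queue. Our main device is analogous to dithered quantisation (Schuchman 1964).

Complicated optimal policies are compatible with good simple ones. For example, Elmachtoub and Shi (2023) show that static prices earn at least 78.9% of the optimum in stationary multiclass loss systems with regular valuations.

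## Problem Formulation

**Problem 1** (Rigter et al. 2022). There are $N$ identical servers and no buffer. Class $k$ arrives as a Poisson process with Lipschitz rate $\Lambda_k(t)$ and has exponential service times of rate $\mu_k>0$. Its price $P_k\ge0$ has finite mean and a density that does not depend on time. Each task is accepted or rejected on arrival, after its class and price are seen. The aim is to maximise the expected total price of tasks finished by time $t_H$.

A *combination* $n=(n_k)$ counts the tasks in service. It is *full* if $|n|=\sum_k n_k$ equals $N$. With unit vectors $e_k$, write
$$D_kV(n)=V(n)-V(n+e_k),\qquad LV(n)=\sum_k\mu_kn_k\,[V(n-e_k)-V(n)].$$
A task accepted at time $t$ finishes in time with probability $q_k(t)=1-e^{-\mu_k(t_H-t)}$. We call $q_k(t)P_k$ its *reward*. The optimal expected reward $Q(n,t)$ from future arrivals satisfies $Q(\cdot,t_H)=0$ and
$$-\partial_tQ=LQ+\mathbf 1_{|n|<N}\sum_k\Lambda_k(t)\,\mathbb E\big(q_k(t)P_k-D_kQ\big)^+ .\tag{1}$$
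Accepting is optimal exactly when the price is at least
$$p^*_{cr}(n,k,t)=D_kQ(n,t)/q_k(t).$$
The *mean shortage function* of a random variable $Y$ is $x\mapsto\mathbb E(Y-x)^+$.

We state results at time $0$. This is only a convention, since $Q(\cdot,t)$ depends only on later arrivals and any initial period can be prepended. All our instances have positive arrival rates and price densities that are positive on $(0,\infty)$.

## Time-Varying Arrival Rates

All proofs are in the supplementary material that follows the references.

### Critical Prices

Let $\mathbf N_K$ be the set of combinations of classes $1,\dots,K$ with $|n|<N$.

**Assumption 1.** The pair $(|n|,\mu\cdot n)$ determines $n\in\mathbf N_K$.

This holds for all rate vectors outside finitely many hyperplanes, and for all distinct rates if $K\le2$. It is needed only for our first result.

**Proposition 1** (Arbitrary critical prices). *Let $N\ge2$ and let $\mu_1,\dots,\mu_K$ satisfy Assumption 1. For every $F:\mathbf N_K\to(0,\infty)$ there is an instance of Problem 1, with these $K$ classes and three auxiliary classes $0$, $b$ and $\star$, in which*
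$$p^*_{cr}(n,\star,0)=F(n)\qquad\text{for all }n\in\mathbf N_K .$$

Thus positivity is the only constraint. In particular, occupying one more server can lower a critical price by any factor.

### Value Functions

If we allow an affine term, one auxiliary class is enough and all service rates may be fixed in advance.

**Proposition 2** (Arbitrary value functions). *Let $N,K\ge1$ and $\mu_0<\mu_1<\dots<\mu_K$, and put $S=\mathbf N_K\cup\{Ne_1\}$. For every $f:S\to\mathbb R$ there is an instance of Problem 1 with exactly these $K+1$ classes in which $Q(\cdot,0)-f$ is affine on $S$.*

The affine term shifts each class's critical price by a constant, so it does not affect how combinations are ranked. For $K=1$, the critical prices of class 1 at occupancies $0,\dots,N-1$ are arbitrary up to a common constant. This gives the example in the introduction.

The idea is as follows. A rush of tasks just before the horizon makes the earlier value close to an affine function minus $\ell(n)^2/2$, where $\ell$ is linear and injective on $S$. An offer of a slow task then adds an option value that is convex in $\ell(n)$. We choose its price distribution so that the two curvatures cancel. Small changes to that distribution then produce any small function of $\ell(n)$, and rescaling the prices gives $f$.

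The auxiliary class cannot be dropped when $K\le2$ and $N\ge3$. This follows from the known monotonicity results, whose standard proof we include for time-varying rates.

**Proposition 3** (Known structure). *With one class, $p^*_{cr}$ is nondecreasing in $n$. With two classes, the critical price of each class is nondecreasing in the number of tasks of the other.*

### Number of Servers

**Proposition 4** (Arbitrary returns to staffing). *For every $N$ and $f:\{1,\dots,N\}\to\mathbb R$ there are two task classes, a horizon and constants $a_0,a_1$ with the following property. For $m=1,\dots,N$, the optimal reward in Problem 1 with $m$ initially free servers is $a_0+a_1m+f(m)$.*

For example, the marginal values of servers $2,3,\dots,N$ can be strictly increasing, or can alternate between two levels.

## Stationary Solution

Rigter et al. also use the problem with constant arrival rates and the long-run average reward. Its gain $g$ and relative value function $h$ solve
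$$g=Lh+\mathbf 1_{|n|<N}\sum_k\Lambda_k\,\mathbb E(P_k-D_kh)^+,\tag{2}$$
and its critical prices are $D_kh(n)$.

**Proposition 5** (Constant arrival rates). *Let $K,M\ge1$ and $\mu_0<\mu_1<\dots<\mu_K$, and put $S_M=\{n:n_0=0,\ |n|\le M\}$. For every $f:S_M\to\mathbb R$ and all sufficiently large $N$, there are constant arrival rates and price densities for these $K+1$ classes such that $h-f$ is affine on $S_M$.*

Here the slow class takes the place of the clock. It fills the servers in a nearly deterministic time, and the moment at which they become full plays the role of the final rush.

## Limits of State Abstraction

An aggregation function $\psi$ maps combinations to abstract states. A policy *uses* $\psi$ if its choice between feasible actions depends on $n$ only through $\psi(n)$. The order-statistics aggregation of Rigter et al. is computed from $N$ and the service rates alone.

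**Proposition 6** (Arbitrary acceptance regions). *Fix $N\ge2$, rates $\mu_0<\dots<\mu_K$ and a class $k\ge1$. Let $S'=\{n:n_0=0,\ |n|\le N-2\}$, so that $|S'|=\binom{N-2+K}{K}$.*

*(a) For every nonempty $A\subseteq S'$ there are an instance of Problem 1 with these rates and a price $p$ with the following property. At time $0$, the unique optimal action for the task $(k,p)$ is to accept on $A$ and to reject on $S'\setminus A$.*

*(b) For every $\psi$ with $M$ abstract states there are such an instance and price for which every deterministic policy using $\psi$ takes the wrong action on at least $(|S'|-M)/2$ combinations.*

For fixed $K$, part (a) shows that encoding an acceptance region takes $\Omega(N^K)$ bits in the worst case. Part (b) shows that a small abstraction chosen from the service rates can be wrong on almost half of $S'$.

Aggregations that depend on the whole instance are limited as well. Take $F$ in Proposition 1 with distinct values $R,R^2,R^3,\dots$ for some $R>1$. Merging any two combinations of $\mathbf N_K$ then merges critical prices that differ by a factor of at least $R$.

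## Conclusion

The threshold structure in the price has no general counterpart in the combination of tasks in service. Three auxiliary classes make a critical price arbitrary for generic rates, and one makes the value function arbitrary up to an affine term. The prescribed effects may be small compared with the total reward. Two questions remain: how large can these effects be, and is the auxiliary class in Proposition 2 needed when $K\ge3$?

---

# Supplementary Material

## Construction Details

All norms are sup norms, and a *cube* is a closed ball in this norm. Multiplying all prices by a positive constant multiplies all values by that constant.

A *relaxed instance* has piecewise constant arrival rates, bounded prices that may have atoms, and finitely many bursts. A *burst* of class $k$ and size $\nu$ at time $t<t_H$ is a Poisson stream of rate $\nu$ on an auxiliary clock $[0,1]$, during which no real time passes. Bursts at the same time have a specified order, and $Q(\cdot,0)$ includes any bursts at time $0$.

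Going backwards in time, a burst transforms the value function by the time-one map of
$$\dot V=\nu\,\mathbf 1_{|n|<N}\,\mathbb E\big(q_k(t)P_k-D_kV\big)^+.\tag{3}$$
A *wait* of length $s$ has no arrivals. It replaces $V(n)$ by its expectation when each class-$k$ task survives independently with probability $e^{-\mu_ks}$. Both maps are dynamic programming operators, so they are nonexpansive and errors made at different stages add.

We use two limits of a burst with a deterministic reward $R$. Both are uniform over bounded sets of functions $V$.

- **Flood.** As $\nu\to\infty$, the new value tends to $\max_{0\le j\le N-|n|}[V(n+je_k)+jR]$. No policy does better, and at least $N$ tasks arrive with probability tending to one.
- **Prize.** If $\nu=W/R$ and $R\to\infty$, then by (3) the new value tends to $V+W\mathbf 1_{|n|<N}$.

The first lemma turns approximate constructions into exact ones.

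**Lemma 1.** *Let $C$ be a cube with centre $f^\circ$ and radius $r$. Consider relaxed instances indexed by $f\in C$ that differ only in their prices. Suppose that the prices are uniformly bounded and that their mean shortage functions are continuous in $f$. Let $\mathcal A$ be an affine map with $\|\mathcal AQ_f(\cdot,0)-f\|\le r/2$ on $C$. Then some instance of Problem 1, with the same service rates and horizon, has $\mathcal AQ(\cdot,0)=f^\circ$. The map $\mathcal A$ may act jointly on the value functions for several numbers of servers.*

*Proof.* Spread each burst over a short interval, keeping their order. Approximate the resulting arrival rates in $L^1$ by positive Lipschitz functions. Replace each price $P$ by $P+\omega E$ with probability $1-\omega$ and by $E$ otherwise, where $E$ is an independent unit exponential and $\omega$ is small.

The right side of (1) is Lipschitz in $Q$, and the time integral of its Lipschitz constant stays bounded throughout these approximations. On a spread burst, (1) converges to (3) after rescaling time. By Grönwall's inequality, the new values $Q'_f(\cdot,0)$ are continuous in $f$ and can be made uniformly close to $Q_f(\cdot,0)$.

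We may therefore assume $\|\mathcal AQ'_f(\cdot,0)-f\|\le r$ on $C$. The continuous map $f\mapsto f^\circ+f-\mathcal AQ'_f(\cdot,0)$ sends $C$ into itself. By Brouwer's theorem it has a fixed point, which gives the instance. ∎

**Lemma 2.** *Let $v\in C^2[x^-,x^+]$ satisfy $v>0$, $-1<v'<0$ and $v''>0$. Then on this interval $v$ is the mean shortage function of a variable $Y$ with $x^-\le Y\le x^+-v(x^+)/v'(x^+)$. The whole mean shortage function depends continuously on $v\in C^2$.*

*Proof.* Extend $v$ to the left with slope $-1$. Extend it to the right along its tangent until it reaches zero, and by zero afterwards. The result is convex, and one plus its right derivative is the distribution function of the required $Y$. ∎

The next lemma lets one burst move finitely many points in a prescribed way.

**Lemma 3** (Shaping). *Let $\chi$ be real analytic near $0$, with $\chi(0)=0$, $\chi'(0)=1/2$ and $\chi''(0)>0$. For $\bar x>0$ put*
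$$c=\bar x-\chi(\bar x),\qquad\Theta=c+\chi .$$
*The following holds for all sufficiently small $\bar x$. Given distinct $x_1,\dots,x_m\in[0,\bar x)$ and a cube $C\subset\mathbb R^m$, there are $\varepsilon>0$ and variables $Y_f\in[0,\bar x]$, $f\in C$. Their mean shortage functions $\phi_f$ are continuous in $f$, and the time-one map of $\dot x=\phi_f(x)$ sends each $x_i$ to $\Theta(x_i)+\varepsilon f_i$.*

*Proof.* The point $\bar x$ is a fixed point of $\Theta$ with multiplier close to $1/2$. Koenigs' theorem gives an analytic $\sigma$ with
$$\sigma(\bar x)=0,\qquad\sigma'(\bar x)=1,\qquad\sigma\circ\Theta=\Theta'(\bar x)\,\sigma .$$
Moreover, $\sigma$ is jointly analytic in $(x,\bar x)$ near $(0,0)$ (Milnor 2006, §8). Put $v=(\ln\Theta'(\bar x))\,\sigma/\sigma'$.

For $\bar x=0$, comparing coefficients gives $\sigma(x)=x+2\chi''(0)x^2+O(x^3)$. Hence $v'(0)=-\ln2$ and $v''(0)=4\chi''(0)\ln2>0$. By continuity, for small $\bar x$ we have $\sigma'>0$, $-1<v'<0$ and $v''>0$ on $[0,\bar x]$. Since $v(\bar x)=0$, also $v>0$ on $[0,\bar x)$.

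Along $\dot x=v(x)$, the quantity $\sigma(x)$ is multiplied by $\Theta'(\bar x)$ in unit time. The time-one map is therefore $\Theta$, which means that
$$\int_{x_i}^{\Theta(x_i)}\frac{dx}{v}=1 .$$

The intervals $[x_i,\Theta(x_i)]$ have positive lengths and distinct left endpoints, so their indicators are linearly independent. We can thus choose polynomials $G_j$ with $\int_{x_i}^{\Theta(x_i)}G_j=\delta_{ij}$. For small $\varepsilon$, the linear system
$$\int_{x_i}^{\Theta(x_i)+\varepsilon f_i}\Big(\frac1v+\sum_ja_jG_j\Big)dx=1\qquad(1\le i\le m)$$
has a unique solution $a=O(\varepsilon)$, which is continuous in $f\in C$. Define $v_f$ by $1/v_f=1/v+\sum_ja_jG_j$.

Fix $x^+$ with $\max_i\Theta(x_i)<x^+<\bar x$. As $\varepsilon\to0$, $v_f\to v$ in $C^2[0,x^+]$, uniformly in $f$. By strict convexity, the tangent to $v$ at $x^+$ reaches zero strictly before $\bar x$. For small $\varepsilon$, Lemma 2 applied to $v_f$ therefore gives $Y_f\in[0,\bar x]$. ∎

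The last lemma uses the decay of $q_k(t)$ at the horizon to create a quadratic value function.

**Lemma 4** (Final rush). *Suppose that only class $k$ arrives in the last $\omega$ time units, at rate $X/\omega$ and with price $X/(\mu_k\omega)$. Take $X$ large and then $\omega$ small. The value at the start of this period is then arbitrarily close to $zX-z(z+1)/2$, where $z\le N$ is the number of free servers.*

*Proof.* Use the clock $x=X(t_H-t)/\omega\in[0,X]$. As $\omega\to0$, equation (1) converges to
$$\partial_xV=\mathbf 1_{z>0}\,(x-D_kV)^+,\qquad V|_{x=0}=0.$$
Let $y_j(x)=\mathbb E(x-\Gamma_j)^+$, where $\Gamma_j$ is a sum of $j$ independent unit exponentials. Then $y_j\le y_0=x$ and $y_j'=y_{j-1}-y_j$ for $j\ge1$. Hence the solution is $V=\sum_{j=1}^zy_j$. Finally, $y_j(X)=X-j+o(1)$ as $X\to\infty$. ∎

## Proof of Proposition 1

**Parameters.** Define $\chi$ near zero by
$$\chi(\xi+\xi^2)=\xi/2+3\xi^2/4.$$
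Then $\chi'(0)=\chi''(0)=1/2$. Fix $\bar x$ small enough for Lemma 3 and such that $c\ge\bar x/3$.

For $n\in\mathbf N_K$ let $\hat n=n+(N-1-|n|)e_b$. By Assumption 1, the numbers $\mu\cdot\hat n$ are distinct for all but finitely many $\mu_b>0$. Fix such a $\mu_b$ and put
$$\mu_0=\mu_b-\frac{\ln2}{s},\qquad \xi_n=e^{-s\mu\cdot\hat n},\qquad x_n=\xi_n+\xi_n^2 .$$
Choose $s$ so large that $\mu_0>0$, every $x_n<\bar x$, and
$$(1-2/e)\,\bar x+e^{-s\mu_b}+e^{-2s\mu_b}\le c .\tag{4}$$
This is possible because $N\ge2$ and $1-2/e<1/3$.

Let $C$ be the cube with centre $F$ and radius $r=\min F/2$. Apply Lemma 3 to the points $x_n$ and the cube $-C$. For $f\in C$, use the following bursts and no other arrivals, with horizon $t_H=\tau+2s+1$.

| Time | Class | Burst |
|---|---|---|
| $0$ | $b$ | flood with reward $c$ |
| $\tau$ | $0$ | size $1$, reward $Y_{-f}$ |
| $\tau+s$ | $1$ | prize with $W=e^{s\mu_0}$ |
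| $\tau+2s$ | $1$ | prize with $W=e^{2s\mu_0}$ |

Both prizes use the same large price, so each class has a single price distribution. We compute backwards, first with the flood and prizes replaced by their limits.

**The prizes.** Just after time $\tau$, the value is, up to a constant,
$$V(n)=-\mathbf 1_{|n|=N}\,(\zeta+\zeta^2),\qquad\zeta=e^{s(\mu_0-\mu\cdot n)} .\tag{5}$$
We have $\zeta=\xi_n$ at $\hat n+e_0$ and $\zeta=\xi_n/2$ at $\hat n+e_b$. Therefore
$$D_0V(\hat n)=x_n,\qquad D_bV(\hat n)=\xi_n/2+\xi_n^2/4=x_n-\chi(x_n).$$

**The burst of class 0.** This burst does not change the values of full combinations. By (3), $D_0V(\hat n)$ follows $\dot x=\phi_{-f}(x)$. Thus $V(\hat n)$ increases by $c+\chi(x_n)-x_n-\varepsilon f(n)$. The value $V'$ just before the burst consequently satisfies
$$D_bV'(\hat n)=c-\varepsilon f(n).\tag{6}$$

We also claim that
$$D_bV'(n)\le c\qquad\text{whenever }|n|\le N-2 .\tag{7}$$
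Let the system started at $n+e_b$ copy the optimal decisions of the system started at $n$ for as long as it has room. It misses at most one task, of reward at most $\bar x$. This happens only if at least two tasks arrive, which has probability $1-2/e$. If it ends full, it contains both a class-0 task and a class-$b$ task, so $\zeta\le e^{-s\mu_b}$ in (5). The terminal value (5) of the other system is at most zero. Inequality (7) now follows from (4).

**The initial wait.** Put $\mu_\star=\tau^{-2}$ and let $\tau\to0$. The function $V'$ is bounded uniformly in $\tau$ and $f$. On combinations without $\star$-tasks it does not depend on $\tau$. With probability tending to one, all $\star$-tasks and no others leave during the wait. The value at its start therefore tends to $V'$ evaluated with the $\star$-tasks deleted.

**The flood.** Fix $n\in\mathbf N_K$, and put $z=N-|n|$ and $a_j=V'(n+je_b)+jc$. By (7) and (6),
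$$a_0\le\dots\le a_{z-1},\qquad a_z-a_{z-1}=\varepsilon f(n)>0 .$$
From $n$ the flood can add up to $z$ tasks, and from $n+e_\star$ it can add up to $z-1$. The limiting values at time $0$ are therefore $a_z$ and $a_{z-1}$, respectively. Also $q_\star(0)\to1$.

Choose $\tau$ small, and then the flood size and the prize price large. Then $D_\star Q_f(\cdot,0)/(\varepsilon q_\star(0))$ is within $r/2$ of $f$ on $\mathbf N_K$, for all $f\in C$. Apply Lemma 1 and divide all prices by $\varepsilon$. ∎

## Proof of Proposition 2

Write $f^\circ$ for the target, and subtract a constant so that $f^\circ(Ne_1)=0$. Put
$$u_k=e^{-\mu_ks},\qquad w_k=u_k/u_0,\qquad\ell(n)=w\cdot n,\qquad\chi(x)=(x+x^2)/2.\tag{8}$$
Choose $s$ so large that $w_k>Nw_{k+1}$ for $1\le k<K$, and that $\bar x=Nw_1$ is below $1$ and small enough for Lemma 3. Comparing the first coordinate in which two combinations differ shows that $\ell$ is injective on $S$. It maps $\mathbf N_K$ into $[0,\bar x)$. Apply Lemma 3 to these points and the cube of radius $1$ around $f^\circ|_{\mathbf N_K}$.

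The relaxed instance consists of a burst of class 0, a wait of length $s$, and a final rush of class 1 whose price is multiplied by $u_0^{-2}$. First replace the value of the rush by the correspondingly scaled quadratic of Lemma 4, with $X\ge N$.

The number of tasks that survive the wait has mean $u\cdot n$, and its variance is linear in $n$. The value at the start of the wait therefore satisfies
$$V(n)=A(n)-\tfrac12\ell(n)^2,\qquad D_0V(n)=\beta+\ell(n),$$
where $A$ is affine and $\beta=(X-N)/u_0\ge0$.

Give the burst size $1$ and reward $\beta+Y_f$. If $n_0\ge1$ then $\ell(n)\ge1>\bar x$, so (3) leaves all such values unchanged. For $n\in\mathbf N_K$, the quantity $D_0V(n)-\beta$ therefore follows $\dot x=\phi_f(x)$ from $\ell=\ell(n)$. The value at time $0$ is
$$A-\tfrac12\ell^2+\Theta(\ell)+\varepsilon f-\ell\;=\;A'+\varepsilon f,\qquad A'=A+c-\tfrac12\ell .\tag{9}$$
At the full combination $Ne_1$, the value is unchanged and $\Theta(\ell)=\ell$. Thus (9) holds there with $f=0$.

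The error from Lemma 4 can be made arbitrarily small after $\varepsilon$ has been fixed. Apply Lemma 1 with
$$\mathcal AQ(n)=\varepsilon^{-1}\big[(Q-A')(n)-(Q-A')(Ne_1)\big],\qquad n\in\mathbf N_K,$$
and divide all prices by $\varepsilon$. ∎

## Proof of Proposition 3

Let $j,k$ be the two classes, with $j=k$ if there is only one. For $|n|\le N-2$, we show that (1) preserves nonnegativity of
$$H(n)=V(n+e_j)+V(n+e_k)-V(n)-V(n+e_j+e_k).$$
A short Euler step for (1) is an average of a map $V\mapsto V+\Delta LV$, with $\Delta$ small, and of admission maps. An admission map has the form $V(n)\mapsto\max\{V(n),R+V(n+e_j)\}$ and leaves full combinations unchanged. The maps for class $k$ are symmetric.

The first map sends $H$ to $H+\Delta(LH-(\mu_j+\mu_k)H)$, which is nonnegative for small $\Delta$. For an admission map, consider the optimal actions at $n$ and at $n+e_j+e_k$.

- If they agree, use the same action at $n+e_j$ and $n+e_k$, and apply $H(n)\ge0$ or $H(n+e_j)\ge0$.
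- If only $n$ accepts, accept at $n+e_k$ and reject at $n+e_j$. The two totals are equal.
- If only $n+e_j+e_k$ accepts, accept at $n+e_j$, reject at $n+e_k$, and apply $H(n)+H(n+e_j)\ge0$.

Since $H=0$ at the horizon, letting the step tend to zero proves the claim. ∎

## Proof of Proposition 4

Take $\chi$ as in (8), and fix $\bar x<1$ as in Lemma 3. Put $u_k=e^{-\mu_k}$ and $\mu_1=1$. Choose $\mu_0<1$ so small that $w=(1-u_0)/(u_0-u_1)$ satisfies $Nw<\bar x$. Apply Lemma 3 to the points $w,2w,\dots,Nw$ and the cube of radius $1$ around the target.

In forward order, use a burst of class 1, a flood of class 0, a wait of length $1$, and a final rush of class 0. Multiply the price of the rush by $(u_0-u_1)^{-2}$, and use the same price in the flood. We treat $m=1,\dots,N$ servers together, and "affine" refers to the pair $(m,n)$.

Up to an arbitrarily small error, the value at the start of the wait is
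$$\text{affine}-\frac{(m-u\cdot n)^2}{2(u_0-u_1)^2}.$$
For fixed $X$ this stays bounded as $\omega\to0$, whereas the reward $R$ in the flood tends to infinity. For small $\omega$, the flood therefore fills every server. Substituting $n+(m-|n|)e_0$ and adding $R(m-|n|)$ gives
$$V_m(n)=\text{affine}-\tfrac12(wm+n_1)^2,\qquad D_1V_m(n)=\beta+wm+n_1 .$$
Here $\beta$ does not depend on $(m,n)$, and $\beta\ge0$ when $R$ is large.

Give the first burst size $1$ and reward $\beta+Y_f$. Values with $n_1\ge1$ are unchanged. As in (9), the value of the empty system becomes an affine function of $m$ plus $\varepsilon f(m)$. Apply Lemma 1 jointly for all $m$, and divide all prices by $\varepsilon$. ∎

## Proof of Proposition 5

### Comparing Solutions

Consider an operator
$$\mathcal GV=LV+\mathbf 1_{|n|<N}\sum_k\Phi_k(D_kV)$$
as in (2), possibly with some tasks that must be accepted. Every policy reaches the empty combination, so the equation $\mathcal Gh=g$ has a solution with $g$ constant (Puterman 1994, Chapter 8). For any $V$ and $V'$,
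$$\mathcal GV'-\mathcal GV=\mathcal L(V'-V).\tag{10}$$
Here $\mathcal L$ generates a chain with the usual departures, whose class-$k$ arrival rate at each non-full combination is minus a chord slope of $\Phi_k$.

Fix $N$ and a bound on the arrival rates. The expected time for this chain to empty is then bounded. Suppose that $\mathcal Gh=g$ and $\|\mathcal GV-g_0\|\le\gamma$ for a constant $g_0$. Averaging (10) under the stationary law gives $|g-g_0|\le\gamma$. Dynkin's formula then shows that $h-V$ is within $O(\gamma)$ of a constant. Hence $h$ is unique up to a constant, and depends continuously on the arrival rates and mean shortage functions.

### Parameters

Use the notation (8), with $s$ so large that $Mw_1<1/4$ and $\ell$ is injective on $S_M$. Put
$$\rho=\frac1{1-u_0},\qquad\lambda=\rho N\mu_0,\qquad\kappa=\frac1{(\rho-1)N},\qquad\delta=\kappa u_0^2 .$$
Then $\rho N\kappa=1/u_0$ and $\lambda\delta=\mu_0u_0$.

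The set $B=\{n:\ell(n)<1/4\}$ is finite, contains $S_M$ and lies in $\{n_0=0\}$. Let $M'=1+\max_B|n|$, and write $n=(j,x)$ with $j=n_0$. Until the last step only class 0 arrives, so we work on the closed set of combinations with $|x|\le M'$. All asymptotic notation refers to $N\to\infty$.

### Step 1: Accepting Every Task

Let class 0 arrive at rate $\lambda$ with price $1$, and accept whenever possible. Let $(g,h)$ be the gain and relative value of this policy. Put $d=D_0h$ on non-full combinations and $d=1$ on full ones, so that
$$g=Lh+\lambda(1-d).\tag{11}$$
Since $D_0L=(L-\mu_0)D_0$, we obtain
$$Ld(n)+\lambda[d(n+e_0)-d(n)]=\mu_0d(n)\qquad(|n|<N).\tag{12}$$
The unique solution with these boundary values is $d(n)=\mathbb E_ne^{-\mu_0T_N}$, where $T_N$ is the first time the system is full. Thus $d$ is nondecreasing in every coordinate, and $d\le\lambda/(\lambda+\mu_0)$ on non-full combinations.

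We solve (12) using integrals that are classical for the Erlang loss system (cf. Jagerman 1974):
$$I_a(j)=\int_0^\infty y^{a-1}e^{-\rho Ny}(1+y)^j\,dy .$$
Integration by parts gives
$$\rho N\,[I_a(j+1)-I_a(j)]+j\,[I_a(j-1)-I_a(j)]=aI_a(j).$$
For $\alpha\in\mathbb Z_+^K$, the function $\binom x\alpha=\prod_k\binom{x_k}{\alpha_k}$ is an eigenfunction of $L$ with eigenvalue $-\mu\cdot\alpha$. With $a(\alpha)=1+\mu\cdot\alpha/\mu_0$, it follows that
$$d(j,x)=\sum_{\alpha\le x}\gamma_\alpha\binom x\alpha\frac{I_{a(\alpha)}(j)}{I_{a(\alpha)}(N)} .\tag{13}$$
The coefficients are determined recursively by the boundary condition
$$\sum_{\alpha\le x}\gamma_\alpha\binom x\alpha r_\alpha(|x|)=1,\qquad r_\alpha(i)=\frac{I_{a(\alpha)}(N-i)}{I_{a(\alpha)}(N)} .\tag{14}$$

Substitute $y=\kappa t$. The factor $e^{-\rho Ny}(1+y)^N$ is at most $e^{-t}$ and tends to it, so $I_a(N)\sim\Gamma(a)\kappa^a$. Since $I_a(0)=\Gamma(a)(\rho N)^{-a}$,
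$$I_{a(\alpha)}(0)/I_{a(\alpha)}(N)\to u_0u^\alpha,\qquad u^\alpha=\textstyle\prod_{k\ge1}u_k^{\alpha_k}.\tag{15}$$

Next, $r_\alpha(i)=\mathbb E(1+Z)^{-i}$, where $Z$ has density proportional to the integrand of $I_a(N)$ with $a=a(\alpha)$. Its moments satisfy $\mathbb EZ^p\sim\kappa^p\,\Gamma(a+p)/\Gamma(a)$. Put $\beta=1-r_0(1)\sim\kappa$. Equation (14) gives $\gamma_0=1$ and $\gamma_{e_k}r_{e_k}(1)=\beta$. For $i\le M'$, Taylor expansion yields
$$r_0(i)=1-i\beta+i(i-1)\kappa^2+o(\kappa^2),$$
$$\gamma_{e_k}r_{e_k}(i)=\beta-(i-1)(1+\mu_k/\mu_0)\kappa^2+o(\kappa^2).$$
Substituting these into (14), we find
$$\sum_{|\alpha|\ge2}\gamma_\alpha\binom x\alpha r_\alpha(|x|)=\kappa^2(|x|-1)\frac{\mu\cdot x}{\mu_0}+o(\kappa^2)=\kappa^2\sum_{|\alpha|=2}\binom x\alpha\frac{\mu\cdot\alpha}{\mu_0}+o(\kappa^2).$$
Since $r_\alpha\to1$, induction on $|x|$ gives
$$\gamma_\alpha=\kappa^2\,\frac{\mu\cdot\alpha}{\mu_0}+o(\kappa^2)\quad(|\alpha|=2),\qquad\gamma_\alpha=o(\kappa^2)\quad(|\alpha|\ge3).$$

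By (13) and (15),
$$d(n)=d(0)+\delta\,\ell(n)+o(\delta)\qquad\text{if }n_0=0\text{ or }n=e_0 .\tag{16}$$
For $n=e_0$, this uses $I_1(1)-I_1(0)=(\rho N)^{-2}$.

Expand $h(0,x)=\sum_\alpha h_\alpha\binom x\alpha$. For $\alpha\neq0$, equations (11), (13) and (15) give
$$-(\mu\cdot\alpha)\,h_\alpha=\lambda\gamma_\alpha\,(u_0u^\alpha+o(1)).$$
Thus $h_\alpha=-\kappa u^\alpha+o(\kappa)$ for $|\alpha|=2$, and $h_\alpha=o(\kappa)$ for $|\alpha|\ge3$. Consequently
$$h=\text{affine}-\tfrac12\delta\,\ell^2+o(\delta)\qquad\text{on }S_M .\tag{17}$$

### Step 2: Adding Marginal Tasks

Let $\Theta(x)=3/32+(x+x^2)/2$, which fixes $1/4$, and put $\Psi(y)=y-\Theta^{-1}(y)$ on $[\Theta(-1/8),1/4]$. This interval lies in $(0,\infty)$. On it we have $-2<\Psi'<0$ and $\Psi''>0$, and $\Psi(1/4)=0$.

Let $f$ range over the cube of radius $1$ around the target, and put $y_n=\Theta(\ell(n))+\varepsilon f(n)$ for $n\in S_M$. Adding a Lagrange interpolation polynomial with coefficients $O(\varepsilon)$ to $\Psi$ gives a function $\Psi_f$ with
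$$\Psi_f(y_n)=y_n-\ell(n).$$
Fix $y^+<1/4$ above all the points $\Theta(\ell(n))$, $n\in S_M$. For small $\varepsilon$, Lemma 2 applies to $\Psi_f/2$ on $[\Theta(-1/8),y^+]$. Outside this interval we redefine $\Psi_f$ so that $\Psi_f(y)=2\,\mathbb E(Y_f-y)^+$ everywhere. By strict convexity, $0\le Y_f\le1/4-\eta$ for some $\eta>0$. Neither $\varepsilon$ nor $\eta$ depends on $N$ or $f$, and all estimates below are uniform in $f$.

Let $W(n)$ be the unique solution of $W=\Psi_f(\ell(n)+W)$. Then $0\le W\le1/4$, $W$ vanishes off $B$, and
$$W=\Theta(\ell)-\ell+\varepsilon f\qquad\text{on }S_M .\tag{18}$$

Add a second stream of class-0 tasks, of rate $2\lambda$ and price $d(0)+\delta Y_f$. The two streams form one class with a mixed price distribution. If tasks of price $1$ must still be accepted, the optimality operator is
$$\mathcal GV=LV+\mathbf 1_{|n|<N}\Big[\lambda(1-D_0V)+\lambda\delta\,\Psi_f\Big(\frac{D_0V-d(0)}{\delta}\Big)\Big].$$

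Put $\tilde h=h+\delta W$ and $E=\mathcal G\tilde h-g$. On $B$, equation (16) gives
$$E=\delta LW+\lambda\delta\,[\Psi_f(\ell+W+o(1))-W]=o(1).$$
Every $n\notin B$ dominates a minimal element of the complement of $B$, and (16) applies to those elements. Since $d$ is nondecreasing, the $\Psi_f$ term vanishes off $B$ for large $N$. There $E=\delta LW$. This is $O(\delta)$, and it is zero unless $n-e_k\in B$ for some $k$. In all cases,
$$|E(n)|\le o(1)\,\mathbf 1_{n_0\le1}.\tag{19}$$

### Step 3: The Exact Solution

Let $\mathcal Gh'=g'$. By (10),
$$\mathcal L(h'-\tilde h)=g'-g-E$$
for a chain whose class-0 arrival rates at non-full combinations lie in $[\lambda,3\lambda]$. Let $T$ be its hitting time of $Ne_0$.

The function $G(n)=N-n_0+2N|x|$ is nonnegative and $O(N)$. On non-full combinations, $\mathcal LG\le-(\rho-1)\mu_0N$. On full combinations other than $Ne_0$, $\mathcal LG\le-\mu_0N$. Hence $\mathbb E_nT=O(1)$, uniformly in $n$.

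Next let $U(n)=\rho^{-n_0/2}$. On non-full combinations,
$$\mathcal LU\le-c_1NU,\qquad c_1=\mu_0(1-\rho^{-1/2})(\rho-\rho^{1/2})>0.$$
Full combinations have $n_0\ge N-M'$, so everywhere
$$\mathcal LU\le-c_1NU+O(N\rho^{-N/2}).\tag{20}$$

Let $\pi$ be the stationary law of the chain. Averaging (20) gives $\pi U=O(\rho^{-N/2})$. By (19) we have $|E|\le o(1)U$, and so $g'-g=\pi E=O(\rho^{-N/2})$. Dynkin's formula and (20) give $\mathbb E_n\int_0^TU\,dt=O(1/N)$.

Normalise $h'$ so that $h'(Ne_0)=\tilde h(Ne_0)=h(Ne_0)$. A second use of Dynkin's formula gives, uniformly in $n$,
$$h'(n)-\tilde h(n)=\mathbb E_n\int_0^T(E+g-g')\,dt=o(1/N)=o(\delta).\tag{21}$$

On non-full combinations outside $B$, it follows that
$$D_0h'\le1-\frac1{\rho N+1}+o(1/N)<1.$$
On $B$ we have $D_0h'\to u_0<1$. Accepting tasks of price $1$ is therefore optimal, and $(g',h')$ solves (2) on our closed set. By uniqueness, $h'$ agrees there with the relative value function of the whole system, up to a constant.

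Combining (17), (18) and (21) gives
$$h'=A_N+\delta\varepsilon f+o(\delta)\qquad\text{on }S_M,$$
where $A_N$ is affine and does not depend on $f$.

Fix any $N$ so large that the error is at most $\delta\varepsilon/2$. Give the other classes small positive arrival rates and exponential prices, and smooth the class-0 price as in Lemma 1. Keep the normalisation at $Ne_0$. By the continuity established above, the new $(h'-A_N)/(\delta\varepsilon)$ is continuous in $f$ and within distance $1$ of $f$ on $S_M$. The fixed-point argument of Lemma 1 makes it equal to the target. Dividing all prices by $\delta\varepsilon$ completes the proof. ∎

## Proof of Proposition 6

(a) Summing along lines in direction $e_k$ gives a function $f$ on $S$ with $D_kf=-1$ on $A$ and $D_kf=1$ on $S'\setminus A$. Proposition 2 gives an instance with $D_kQ(\cdot,0)=\beta+D_kf$ on $S'$, for a constant $\beta$. An additional task in service cannot increase the future reward, so $D_kQ\ge0$. As $A$ is nonempty, $\beta\ge1$. The price $p=\beta/q_k(0)$ is strictly above the critical price on $A$ and strictly below it on $S'\setminus A$.

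(b) The function $\psi$ splits $S'$ into at most $M$ cells. From each cell of size $m$, put $\lceil m/2\rceil$ combinations in $A$, and apply (a). A deterministic policy using $\psi$ takes the same action throughout the cell, so it is wrong on at least $\lfloor m/2\rfloor\ge(m-1)/2$ of its combinations. Summing over the cells proves the bound. ∎
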